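# Feature Weighting or Principal Components: the Emergence of Leverage Scores in the $Q-\alpha$ Approach

Claude

*Autonomous unpublished manuscript*

## Abstract

The $Q-\alpha$ method of Wolf and Shashua weights $n$ features, measured on $q$ samples, so as to maximize the energy of the $k$ leading eigenvalues of the weighted affinity matrix. A much cheaper recipe scores each feature by its leverage on the $k$ leading principal components of the unweighted data. We ask when the two give the same answer.

We locate the transition for unstructured data with many features, where no spectral gap holds the two methods together. The correlation between the optimal weights and the leverage scores tends to one if $k\gg q^{1/4}$ and to zero if $k\ll q^{1/4}$. More generally, the optimal subspace spreads over a number of leading principal components whose exact order is $k+q/k^3$. The results concern the actual criterion with centered and normalized features, and no independence is assumed among derived quantities.

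## 1. Introduction

Spectral methods for unsupervised feature selection look for a few dominant directions in the data and reward the features aligned with them. The simplest choice of directions is given by principal component analysis (PCA). It leads to the *leverage scores*, which come with guarantees for matrix approximation and for clustering (Mahoney and Drineas, 2009; Boutsidis et al., 2009; Papailiopoulos et al., 2014).

Wolf and Shashua (2005) instead optimize the directions $Q$ and the feature weights $\alpha$ together. They use PCA as a baseline in their gene selection experiments, and there they deliberately set the parameter $k$ above the number of classes. This raises a question: how large can $k$ be before the joint optimization merely reproduces the leverage scores?

We study the question for a random data matrix, which Wolf and Shashua use as a model of irrelevant features. *The answer is the fourth root of the number of samples: well below it the two scores are uncorrelated, and well above it they agree.*

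Earlier analyses of related problems concern a single direction. For $k=1$ the criterion amounts to maximizing a sum of fourth powers of projections. Ge and Ma (2017) describe the high local maxima of this function when $n$ is less than quadratic in $q$, and Al-Ghattas et al. (2025) determine the order of its uniform fluctuations. Neither locates the maximizer within the sample spectrum. Bordenave et al. (2020) find how much independent resampling decorrelates the top eigenvector of a Wigner matrix. Their threshold suggests the same scale as ours, but our perturbation depends on the subspace being optimized. We know of no earlier theorem relating the $Q-\alpha$ optimum to PCA.

The proof has three parts. First, a polar decomposition separates the sample spectrum from the rest of the criterion. Second, a rotation argument applied at every scale confines the optimum to the leading components. Third, a planting argument shows that it cannot be confined further. The last part adapts the comparison of planted and null models (Achlioptas and Coja-Oghlan, 2008; Montanari et al., 2015) and the combination of a second moment with concentration (Frieze, 1990).

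## 2. Algebraic Definition of Agreement

Let $M$ be an $n\times q$ matrix whose rows $m_1^\top,\dots,m_n^\top$ are centered and of unit norm. They lie in the orthogonal complement of the constant vector, which we identify with $\mathbb R^d$, $d=q-1$.

### 2.1 The Two Scores

**Definition 1 ($Q-\alpha$ Weights)** *Let $A_\alpha=\sum_i\alpha_im_im_i^\top$. We denote by $(Q,\alpha)$ any global maximizer of*
$$\operatorname{tr}(Q^\top A_\alpha^2Q)\quad\text{subject to}\quad \|\alpha\|_2=1,\quad Q^\top Q=I_k,\tag{1}$$
*with the sign chosen so that $\sum_i\alpha_i\ge0$. We put $P=QQ^\top$.*

**Definition 2 (Leverage and Overlap)** *Let $\hat\Pi_N$ be the projector onto the $N$ leading eigenvectors of $M^\top M$. The leverage scores, and the fraction of $P$ contained in the first $N$ components, are*
$$\ell_i=m_i^\top(M^\top M)^{-1}\hat\Pi_km_i,\qquad \rho(N)=\tfrac1k\operatorname{tr}(P\hat\Pi_N).$$

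From now on the $m_i$ are independent and uniform on the unit sphere of $\mathbb R^d$. This is the result of centering and normalizing Gaussian features. We let $q\to\infty$ and assume, for a fixed exponent $a$, that
$$1\le k=o(q),\qquad \Big(q^2+\frac{q^3}{k^2}\Big)\log^5q\le n\le q^a.\tag{2}$$

**Theorem 3 (Fourth-Root Law)** *Assume (2) and let $N_*=k+d/k^3$. The following limits hold in probability, uniformly over the maximizers of (1).*

1. *If $N/N_*\to0$ then $\rho(N)\to0$. If $N\le d$ and $N/N_*\to\infty$ then $\rho(N)\to1$.*
2. *If $k/q^{1/4}\to\infty$ then $\rho(k)\to1$.*
3. *The Pearson correlation over the $n$ features satisfies $\operatorname{corr}(\alpha,\ell)-\rho(k)\to0$.*

*In particular,*
$$\operatorname{corr}(\alpha,\ell)\to\begin{cases}0&\text{if }k/q^{1/4}\to0,\\ 1&\text{if }k/q^{1/4}\to\infty.\end{cases}$$

### 2.2 A Qualitative Argument

The following heuristic explains the exponent and is not used in the proof. Put $\varepsilon=\sqrt{d/n}$. The normalized score of a subspace is a PCA term plus a remainder. Spreading over the first $N$ components lowers the PCA term by about $\varepsilon(N/d)^{2/3}$.

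The remainder is an average of $n$ terms of size $1/k$. There are about $e^{Nk}$ essentially different subspaces within the first $N$ components, so the best of them gains about $\sqrt{Nk}/(k\sqrt n)=\varepsilon\sqrt{N/(dk)}$. Loss and gain balance at $N=d/k^3$, which equals $k$ when $k=d^{1/4}$.

A similar count explains the term $q^3/k^2$ in (2). A subspace spanned by $k$ individual features gains about $d^2/(nk)$, and this exceeds $\varepsilon$ when $n<d^3/k^2$.

## 3. Separating the Spectrum from the Score

We write $\langle f\rangle=\frac1n\sum_if_i$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. Matrix errors are measured in operator norm unless stated otherwise. The constants $c,K$, and those implicit in $\lesssim$ and $\asymp$, depend only on $a$. Statements about random quantities hold with probability tending to one.

We use the scales
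$$L=\log d,\qquad \eta=(N_*/d)^{2/3},\qquad t=\frac1k+\eta,\qquad \zeta=d^{-1/2}\big(1+\sqrt{L/k}\big).$$
Since $N_*\ge d^{1/4}$ and $\eta\asymp k^{-2}+(k/d)^{2/3}$, they satisfy
$$\begin{aligned}&\varepsilon\le d^{-1/2}\le\zeta\lesssim\eta,\quad t\lesssim\sqrt\eta&&\text{always},\\ &\zeta=o(\eta),\quad t=o(\sqrt\eta)&&\text{if }k\gg d^{1/4},\\ &\zeta=o(k^{-2}),\quad t\asymp1/k&&\text{if }k\ll d^{1/4}.\end{aligned}\tag{3}$$

Let $X$ be an $n\times d$ standard Gaussian matrix with rows $x_i$, and realize $m_i=x_i/|x_i|$. Put
$$y_i=\sqrt d\,m_i,\qquad S=\langle xx^\top\rangle,\qquad \hat S=\langle yy^\top\rangle.$$
Let $s_1\ge\dots\ge s_d$ be the eigenvalues of $S$, let $g_j=s_1-s_j$, and let $\Pi_N$ project onto the $N$ leading eigenvectors of $S$.

**Lemma 4 (Basic Statistics)**

1. *$\|S-I\|\lesssim\varepsilon$ and $\|\hat S-S\|\lesssim n^{-1/2}$.*
2. *Uniformly over symmetric matrices $A$,*
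$$\langle(y^\top Ay-\operatorname{tr}A)^2\rangle=(1+o(1))v(A),\qquad v(A)=\frac{2d}{d+2}\Big(\|A\|_F^2-\frac{(\operatorname{tr}A)^2}{d}\Big).$$
3. *$g_j/\varepsilon=\kappa_j(j/d)^{2/3}+O(d^{-0.6})$ for all $j$. Here $\kappa_j\asymp1$, and $\kappa_j$ tends to a constant $\kappa>0$ uniformly in any range $j=o(d)$.*

**Proof:** See Appendix A.

By polarization, for symmetric $A,A'$ of bounded nuclear norm the empirical mean and covariance satisfy
$$\begin{aligned}\langle y^\top Ay\rangle&=\operatorname{tr}A+O(\varepsilon),\\ \operatorname{cov}(y^\top Ay,\,y^\top A'y)&=2\operatorname{tr}(AA')+o(\|A\|_F\|A'\|_F)+O(1/d).\end{aligned}\tag{4}$$

### 3.1 Eliminating the Weights

**Proposition 5** *There is a matrix $B^*\succeq0$ of trace one, with the same range as $P$, which maximizes*
$$F(B)=\log\frac{\langle(y^\top By)^2\rangle}{\|B\|_F^2}$$
*over nonzero symmetric matrices of rank at most $k$. It satisfies $\alpha_i\propto y_i^\top B^*y_i$ and $\|kB^*-P\|\to0$.*

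**Proof:** For fixed $\alpha$, the maximum of (1) over $Q$ is the sum of the $k$ largest squared eigenvalues of $A_\alpha$. This equals the maximum of $(\operatorname{tr}A_\alpha B)^2$ over symmetric $B$ of rank at most $k$ and unit Frobenius norm. By Cauchy–Schwarz, at an optimal $\alpha$ every $B$ attaining this maximum also maximizes $F$, and $\alpha_i\propto m_i^\top Bm_i$.

Such a $B$ is semidefinite. Otherwise, replacing $B=B_+-B_-$ by $B_++B_-$ would increase $F$, because almost surely two proper subspaces cannot contain all the $m_i$. Hence $\alpha\ge0$, fewer than $d$ of its entries vanish, and $A_\alpha$ is positive definite on $\mathbb R^d$. Thus $P$ projects onto a leading eigenspace of $A_\alpha$, and we may take $B^*\propto A_\alpha P$.

Applying (4) with $A'$ of rank one gives
$$A_\alpha\propto\langle(y^\top B^*y)yy^\top\rangle=I+2B^*+o(1).$$
The $k$ nonzero eigenvalues $b_j$ of $B^*$ therefore satisfy $\nu b_j=1+2b_j+o(1)$ with a common $\nu$. They sum to one, so $b_j=(1+o(1))/k$ uniformly in $j$. □

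### 3.2 Whitening

Let $U=XS^{-1/2}$, with rows $u_i$. The law of $X$ is invariant under left rotations. Consequently $U/\sqrt n$ is a uniformly distributed matrix with orthonormal columns, *independent of $S$*.

Let $\mathcal C$ be the set of positive semidefinite matrices of rank $k$ and trace one whose nonzero eigenvalues lie in $[(1-\delta_d)/k,(1+\delta_d)/k]$. Let $C^*$ be the trace-one multiple of $S^{1/2}B^*S^{1/2}$. We choose $\delta_d\to0$ so slowly that $\delta_d\ge1/L$ and $C^*$ meets the eigenvalue condition with $\delta_d/2$. Note that $\|C^*-P/k\|_1\to0$.

For $C\in\mathcal C$ define
$$w_i(C)=\frac{d\,u_i^\top Cu_i}{|u_i|^2},\qquad V(C)=\langle(w(C)-1)^2\rangle,$$
$$H(C)=\log(1+V(C))-\log\operatorname{tr}\big((S^{-1}C)^2\big).$$
The first term of $H$ involves only $U$, and the second only $S$.

**Proposition 6 (Decoupling)** *Uniformly on $\mathcal C$ we have $F(S^{-1/2}CS^{-1/2})=H(C)+O(\varepsilon\zeta)$. Consequently*
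$$H(C^*)\ge\max_{\mathcal C}H-O(\varepsilon\zeta).\tag{5}$$

**Proof:** Put $B=S^{-1/2}CS^{-1/2}$. Then $w_i=\pi_i\,y_i^\top By_i$, where $\pi_i=u_i^\top Su_i/|u_i|^2$. Given $S$, the number $\pi_i$ is an $O(\varepsilon)$-Lipschitz function of a uniform unit vector, with mean $\operatorname{tr}S/d=1+O(n^{-1/2})$. Concentration on the sphere gives $\max_i|\pi_i-1|\lesssim\sqrt{L/n}$.

Let $W=\langle(y^\top By-1)^2\rangle$. Since $\operatorname{tr}B=1+O(\varepsilon)$, Lemma 4 gives $W\lesssim1/k$. The triangle inequality gives $|\sqrt V-\sqrt W|\lesssim\sqrt{L/n}$, and so
$$|V-W|\lesssim\sqrt{L/(nk)}\le\varepsilon\zeta.\tag{6}$$
Finally, $\operatorname{tr}(SB)=1$ implies $\langle(y^\top By)^2\rangle=W+2\operatorname{tr}(\hat SB)-1=1+W+O(n^{-1/2})$. □

We now condition on a matrix $S$ satisfying its bounds in Lemma 4, and use its eigenvectors as coordinates. The law of $U$ is unchanged. Let $S_D$ be obtained from $S$ by replacing $s_1,\dots,s_D$ with $s_1$, and let $H_D$ be $H$ with $S_D$ in place of $S$.

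For symmetric $\Sigma=I+o(1)$ and $\Theta=o(1)$, uniformly on $\mathcal C$,
$$\log\frac{\operatorname{tr}\big(((\Sigma+\Theta)C)^2\big)}{\operatorname{tr}\big((\Sigma C)^2\big)}=2\operatorname{tr}(\Theta C)+o\big(\operatorname{tr}(|\Theta|C)\big).\tag{7}$$
To see this, write $C=YY^\top$ with $Y$ of size $d\times k$. Differentiate $\log\|Y^\top(\Sigma+s\Theta)Y\|_F^2$ in $s\in[0,1]$, and use $kY^\top(\Sigma+s\Theta)Y=I+o(1)$. In particular, uniformly in $C$ and $D$,
$$H_D(C)-H(C)=(2+o(1))\sum_{j\le D}g_jC_{jj}.\tag{8}$$

### 3.3 Rotating the Leading Components

The function $V$ concentrates well only away from matrices aligned with individual features. To exclude these, let
$$\mathcal E(C)=\sum_j(j/d)^{2/3}C_{jj},\qquad D_0=\min\{d,\lfloor d(L^5t)^{3/2}\rfloor\},$$
$$\mathcal K=\Big\{C\in\mathcal C:\ \sum_{j>D_0}(j/d)^{2/3}C_{jj}\le L^5t\Big\}.$$
Define $\mathcal K'\subset\mathcal K$ by halving both $\delta_d$ and the bound on this sum. For $D\le D_0$, both sets are invariant under the orthogonal group $O(D)$ of the first $D$ coordinates. On $\mathcal K$ we have $\mathcal E\le2L^5t$.

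**Lemma 7 (Stability and Crude Confinement)**

1. *There is a set $\Omega$ with $\Pr(U\notin\Omega)\le e^{-cd}+e^{-cn/d^2}$ on which, for every $C\in\mathcal K$, the map $U\mapsto V(C)$ is $O(\lambda)$-Lipschitz in Frobenius norm. Here $\lambda=\sqrt{t/(nk)}$.*
2. *$\mathcal E(C^*)\le L^4t$. Hence $C^*\in\mathcal K'$ and $\sum_{j>D_0}C^*_{jj}\le1/L$.*

**Proof:** See Appendix A.

Let $f(U)$ be the maximum, over a subset of $\mathcal K$, of $\log(1+V(C))$ plus a term not involving $U$. Then
$$\Pr\big(U\in\Omega,\ |f-\operatorname{med}f|>\lambda x\big)\le Ke^{-cx^2}.\tag{9}$$
Indeed, $f$ extends from $\Omega$ to an $O(\lambda)$-Lipschitz function, to which concentration of measure applies. The extension agrees with $f$ with probability at least $0.9$, so their medians differ by $O(\lambda)$.

**Proposition 8 (Rotation)** *Let $k\le N\le D\le D_0$, and let $R\preceq\Pi_D$ range over projectors of rank $k$. Let $h(C,R)$ be a continuous function not involving $U$. Suppose it is invariant under simultaneous conjugation by $O(D)$ and is $\gamma$-Lipschitz in $R$ for the operator norm. Then all the variables*
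$$\Phi(R)=\max_{C\in\mathcal K'}\{H_D(C)+h(C,R)\}$$
*have a common median $\mu$. For $0<\delta\le1$, on $\Omega$ and outside an event of probability $e^{-Nk}$,*
$$\sup_{R\preceq\Pi_N}|\Phi(R)-\mu|\le\gamma\delta+K\varepsilon\sqrt{(tN/d)\log(2/\delta)}.$$

**Proof:** The group $O(D)$ preserves $S_D$, $\mathcal K'$ and the law of $U$, and acts transitively on the projectors $R$. So the $\Phi(R)$ are identically distributed. The projectors $R\preceq\Pi_N$ have a $\delta$-net of size $(K/\delta)^{Nk}$ in operator norm. Apply (9) at each point of the net, with $x$ a large multiple of $\sqrt{Nk\log(2/\delta)}$. □

## 4. Confinement and Spreading of $Q$

### 4.1 Confinement

Write $c_j=C^*_{jj}$. These numbers are nonnegative, sum to one, and are at most $(1+o(1))/k$.

**Proposition 9** *For all $N\ge N_*$,*
$$\sum_{j>N}c_j\lesssim(N_*/N)^{1/9}+1/L.\tag{10}$$
*If $k\gg d^{1/4}$, then also $\sum_{j>(1+\theta)k}c_j\to0$ for each fixed $\theta>0$.*

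**Proof:** For $N_*\le D\le D_0$, apply Proposition 8 with $N=D$ and
$$h(C,R)=-3g_D\operatorname{tr}\big(C(\Pi_D-R)\big).$$
Put $x_D=t(d/D)^{1/3}\lesssim(N_*/D)^{1/3}$ and $\delta=\min(1,x_D)$. Since $g_D\asymp\varepsilon(D/d)^{2/3}$, any two values of $\Phi$ differ by $O(g_Dx_D^{1/3})$. A union bound makes this true for all these $D$ together.

Choose $R^*$ whose range contains that of $\Pi_DC^*\Pi_D$. Then $h(C^*,R^*)=0$, so (8) gives
$$\Phi(R^*)\ge H(C^*)+(2-o(1))\sum_{j\le D}g_jc_j.$$
For $R=\Pi_k$, the penalty $h$ outweighs the terms $k<j\le D$ in (8). Therefore
$$\Phi(\Pi_k)\le\max_{\mathcal C}H+\frac{2+o(1)}k\sum_{j\le k}g_j.$$
Combining these inequalities with (5),
$$\sum_{j\le D}g_jc_j\le\frac{1+o(1)}k\sum_{j\le k}g_j+O\big(\varepsilon\zeta+g_Dx_D^{1/3}\big).\tag{11}$$

The first term on the right is $O(\varepsilon\eta)$, as is $\varepsilon\zeta$. Since $g_j\gtrsim g_D$ for $j>D/2$, we obtain
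$$\sum_{D/2<j\le D}c_j\lesssim(N_*/D)^{1/9}.$$
Sum over $D=2N,4N,\dots$, capping the last value at $D_0$, and use Lemma 7 for $j>D_0$. This proves (10).

Now suppose $k\gg d^{1/4}$, and take $D=Tk$ for a fixed integer $T\ge2$. For large $d$ this lies between $N_*$ and $D_0$. By (3), the error in (11) is $o(\varepsilon\eta)$. Dividing by $\kappa\varepsilon(k/d)^{2/3}$ gives
$$\sum_{j\le Tk}(j/k)^{2/3}c_j\le\tfrac35+o(1).$$
By (10), $\sum_{j\le Tk}c_j\ge1-KT^{-1/9}-o(1)$. The upper bound on $c_j$ gives $\sum_{j\le k}(1-(j/k)^{2/3})c_j\le\frac25+o(1)$. Together these yield
$$\sum_{k<j\le Tk}\big((j/k)^{2/3}-1\big)c_j\le KT^{-1/9}+o(1).$$
The mass beyond $(1+\theta)k$ is thus $O_\theta(T^{-1/9})+o(1)$, and $T$ is arbitrary. □

### 4.2 Spreading

In this subsection $k\ll d^{1/4}$ and $d^{1/4}\le N\ll d/k^3$. By (3) we can choose $D$ such that
$$N\ll D\ll d/k^3,\qquad \zeta\ll\sqrt{D/(dk)}.$$
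Then $D\le D_0$. For a small constant $c_0>0$ put
$$b^2=c_0\sqrt{D/(nk)}=c_0\varepsilon\sqrt{D/(dk)}.$$
Using $g_D\asymp\varepsilon(D/d)^{2/3}$ and $k\lambda\asymp n^{-1/2}$, we find
$$g_D+\varepsilon\zeta+\varepsilon^2+k\lambda=o(b^2),\qquad b^2k\to0.\tag{12}$$

We compare the flattened problem with a version that rewards alignment with a prescribed subspace:
$$\Psi=\max_{\mathcal K}H_D,\qquad \Phi(R)=\max_{C\in\mathcal K'}\big\{H_D(C)+b^2(\operatorname{tr}CR)^2\big\}.$$
The reward can be imitated by adding a little kurtosis to the data along $R$. When $R$ is hidden at random, this change is too small to move a concentrated quantity. The next lemma makes this precise.

**Lemma 10 (Planting)** *If $c_0$ is small enough, the common median $\mu$ of the $\Phi(R)$ satisfies $\mu\le\operatorname{med}\Psi+o(b^2)$.*

**Proof:** See Appendix B.

**Proposition 11** *Under the assumptions of this subsection, $\operatorname{tr}(C^*\Pi_N)\to0$.*

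**Proof:** Proposition 8, with $\gamma=2b^2$ and $\delta=N/D$, gives $\sup_{R\preceq\Pi_N}\Phi(R)\le\mu+o(b^2)$. Choose $R^*\preceq\Pi_N$ whose range contains that of $\Pi_NC^*\Pi_N$. By Lemma 10 and (9),
$$H(C^*)+b^2(\operatorname{tr}C^*\Pi_N)^2\le\Phi(R^*)\le\Psi+o(b^2).$$
On the other hand, (5), (8) and (12) give $\Psi\le H(C^*)+o(b^2)$. □

### 4.3 Proof of Theorem 3

It remains to pass from $S$ to $\hat S$. Suppose $N<N'$ and $s_N-s_{N'}\gg\varepsilon d^{-1/2}$. The theorem of Davis and Kahan (1970) bounds both $\|(I-\hat\Pi_{N'})\Pi_N\|$ and $\|(I-\Pi_{N'})\hat\Pi_N\|$ by
$$\frac{\|\hat S-S\|}{s_N-s_{N'}-\|\hat S-S\|}=o(1).$$
Since $\|C^*-P/k\|_1\to0$, it follows that
$$\rho(N')\ge\operatorname{tr}(C^*\Pi_N)-o(1),\qquad \rho(N)\le\operatorname{tr}(C^*\Pi_{N'})+o(1).\tag{13}$$
Lemma 4 supplies the required gap in each use below.

*Part 1.* If $N\gg N_*$, choose $N_*\ll N_1\ll N$ and apply (10) at $N_1$, followed by (13).

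Suppose instead that $N\ll N_*$. Passing to a subsequence, either $k/d^{1/4}$ is bounded away from zero or it tends to zero. In the first case $N_*=O(k)$, so $\rho(N)\le N/k\to0$. In the second case choose $N+d^{1/4}\ll N_1\ll d/k^3$ and apply Proposition 11 at $N_1$, followed by (13).

*Part 2.* Proposition 9 and (13) give $\rho(\lfloor(1+2\theta)k\rfloor)\to1$. Hence $\rho(k)\ge1-2\theta-o(1)$ for every $\theta>0$.

*Part 3.* We have $\alpha_i\propto y_i^\top B^*y_i$ and $\ell_i\propto y_i^\top\Lambda y_i$, where $\Lambda=\hat S^{-1}\hat\Pi_k/k$. In Frobenius norm, $B^*$ and $\Lambda$ are within $o(k^{-1/2})$ of $P/k$ and $\hat\Pi_k/k$ respectively. By (4) and $k=o(d)$, both quadratic forms have empirical variance $(2+o(1))/k$, and their covariance is $(2\rho(k)+o(1))/k$. □

## 5. Conclusions

On unstructured data the parameter $k$ decides whether the $Q-\alpha$ criterion differs from PCA. For $k\ll q^{1/4}$ the optimal subspace spreads over about $q/k^3$ principal components, and the weights are uncorrelated with the leverage scores. For $k\gg q^{1/4}$ a single eigendecomposition recovers the standardized weights of the global optimum, with vanishing mean square error.

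The theorem concerns global maximizers, whereas the $Q-\alpha$ iteration may stop at a local one. We have not determined the limiting correlation in the window $k\asymp q^{1/4}$. Data with cluster structure, or with fewer features than (2) requires, also remain to be treated.

## Appendix A. Uniform Estimates

**Preliminaries:** We use the following published results. The $\sigma_i$ denote independent uniform signs.

- *Concentration* (Ledoux, 2001; Meckes, 2019). A 1-Lipschitz function, in Euclidean distance, deviates from its median by more than $x$ with probability at most $Ke^{-cx^2}$. This holds for standard Gaussian matrices and for products of spheres of radius $\sqrt d$ in $\mathbb R^d$. It also holds for $\sqrt p$ times a uniform $p\times r$ matrix with orthonormal columns, $r<p$.
- *Gaussian matrices* (Vershynin, 2018). For a standard Gaussian $m\times d$ matrix $Z$, $\mathbb E\|Z\Gamma\|\lesssim\|\Gamma\|_F+\sqrt m\|\Gamma\|$. For $m\ge d$, $\|Z^\top Z/m-I\|\lesssim\sqrt{d/m}$ outside probability $2e^{-d}$.
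- *Matrix Bernstein* (Tropp, 2015). Let $Y_i$ be independent centered symmetric $p\times p$ matrices with $\|Y_i\|\le r$ and $\|\sum\mathbb EY_i^2\|\le s^2$. Then $\Pr(\|\sum Y_i\|>x)\le2p\exp(-x^2/(2s^2+rx))$, and $\mathbb E\|\sum Y_i\|\lesssim s\sqrt{\log2p}+r\log2p$.
- *Symmetrization and contraction* (Ledoux and Talagrand, 1991). If $\phi$ is $\gamma$-Lipschitz and $\phi(0)=0$, then for i.i.d. samples $\mathbb E\sup_f|\langle\phi(f)\rangle-\mathbb E\phi(f)|\le4\gamma\,\mathbb E\sup_f|\langle\sigma f\rangle|$.
- *Rigidity* (Bloemendal et al., 2014, Theorem 2.10). If $2d\le n\le d^{O(1)}$, then for each fixed $\delta>0$ all eigenvalues of $X^\top X/\sqrt{nd}$ lie within $d^{-2/3+\delta}$ of the corresponding Marchenko–Pastur quantiles, with probability tending to one.

**Proof of Lemma 4:** The bound on $S-I$ is quoted above. Write $S-\hat S=\langle a\,yy^\top\rangle$, where the numbers $a_i=|x_i|^2/d-1$ are independent of the $y_i$. With probability tending to one,
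$$\max|a_i|\le1,\qquad \sum a_i^2\le3n/d,\qquad \Big|\sum a_i\Big|\le\sqrt n.$$
Condition on the $a_i$. For a unit vector $z$, the scalar Bernstein inequality gives $|\sum a_i((y_i^\top z)^2-1)|\lesssim\sqrt n+d\lesssim\sqrt n$ outside probability $2e^{-3d}$. A $1/4$-net of size $9^d$ completes part 1.

In the space of traceless symmetric matrices, the vectors $y_iy_i^\top-I$ have norm at most $d$ and covariance $\frac{2d}{d+2}$ times the identity. Matrix Bernstein, applied to their outer products, gives part 2 with relative error $\delta<1$ outside probability
$$2d^2\exp(-c\delta^2n/d^2).\tag{14}$$
Take $\delta=1/L$.

Part 3 follows from rigidity for $S/\varepsilon=X^\top X/\sqrt{nd}$. Its Marchenko–Pastur density is $1+O(\varepsilon)$ times a translate of the semicircle density. □

**An auxiliary sample.** Let $Z=US_Z^{1/2}$, where $S_Z$ is an independent copy of the unconditioned matrix $S$. Given $S$, the matrix $Z$ is standard Gaussian. Denote its rows by $z_i$. For $C\in\mathcal C$ write
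$$B=S_Z^{-1/2}CS_Z^{-1/2},\qquad \tilde y_i=\sqrt d\,z_i/|z_i|,\qquad \tilde w_i=\tilde y_i^\top B\tilde y_i.$$
Outside probability $e^{-cd}$ we have $\|S_Z-I\|\lesssim\varepsilon$ and $0.9d\le|z_i|^2\le1.1d$ for all $i$. On this event $w_i=(1+O(\varepsilon))\tilde w_i$, and both are at most $2\min(z_i^\top Bz_i,\,d/k)$.

Moreover $\mathcal E(B)^{1/2}\le\mathcal E(C)^{1/2}+O(\varepsilon)$. So if $\xi\ge\max(\mathcal E(C),1/k)$, then $B$ belongs to
$$\mathcal B_\xi=\{B\succeq0:\ \operatorname{rank}B\le k,\ \|B\|\le2/k,\ |\operatorname{tr}B-1|\le K\varepsilon,\ \mathcal E(B)\le3\xi\}.$$
Below, $\Delta=\operatorname{diag}((j/d)^{2/3})$. Thus $\mathcal E(B)=\operatorname{tr}(\Delta B)$ and $\operatorname{tr}\Delta^{-1}\le3d$.

**Lemma 12 (Large Weights)** *There is a constant $K_1$ such that, outside probability $e^{-cd}$, for all $C\in\mathcal C$ and $\xi\ge\max(\mathcal E(C),1/k)$,*
$$\langle w^3\mathbf 1_{w>K_1}\rangle\lesssim\xi L^{-5}+k^{-3},\qquad \langle\tilde w^2\mathbf 1_{\tilde w>K_1L}\rangle\lesssim\varepsilon\xi L^{-5/2}.$$

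**Proof:** It suffices to treat $O(L)$ dyadic values of $\xi\in[1/k,2]$. For a set $\mathcal I$ of $m$ rows let $f_{\mathcal I}=\sup_{B\in\mathcal B_\xi}\|Z_{\mathcal I}B^{1/2}\|_F$. With $\Gamma=(d\Delta+mI)^{-1/2}$ we have
$$f_{\mathcal I}\le\|Z_{\mathcal I}\Gamma\|\sqrt{3d\xi+2m},\qquad \mathbb E\|Z_{\mathcal I}\Gamma\|\lesssim1.$$
The function $f_{\mathcal I}$ is $\sqrt{2/k}$-Lipschitz. Concentration and a union bound show that, outside probability $e^{-d}$, all $\mathcal I$ and $\xi$ satisfy
$$f_{\mathcal I}^2\lesssim d\xi+m+\frac{m\log(3n/m)+d}{k}.$$
Hence the $m$-th largest $w_i$, and likewise the $m$-th largest $\tilde w_i$, is at most
$$K\Big(1+\min\Big\{\frac{d\xi}m,\frac dk\Big\}+\frac{\log(3n/m)}k\Big).$$
For large $K_1$, the first term can be dropped for weights above $K_1$, at the cost of a factor two. For weights above $K_1L$, the first and third can both be dropped.

For $p=2,3$ we have $\sum_m\min\{d\xi/m,d/k\}^p\lesssim k\xi(d/k)^p$. Also $\sum_m\log^3(3n/m)\lesssim n$. The two averages are therefore $O(d^3\xi/(nk^2)+k^{-3})$ and $O(d^2\xi/(nk))$. Now use (2). □

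**Proof of Lemma 7, part 1:** Let $\psi(w)=(w-1)^2+|w-1|^3$, and define $\Omega$ by the conditions
$$\min_i|u_i|^2\ge d/2,\qquad \sup_{C\in\mathcal K}\langle\psi(w(C))\rangle\le Kt.$$
Estimate (14) for the $\tilde y_i$, with $\delta=1/2$, gives $V\lesssim1/k$ on $\mathcal C$. Together with Lemma 12 for $\xi=2L^5t$, this gives the stated probability of $\Omega$.

Take $U,U'\in\Omega$, with weights $w,w'$ for the same $C$. Then $|\sqrt{w_i}-\sqrt{w_i'}|\lesssim k^{-1/2}|u_i-u_i'|$. Also $(w+w')(w+w'-2)^2\lesssim\psi(w)+\psi(w')$. By Cauchy–Schwarz,
$$|V-V'|=|\langle(w-w')(w+w'-2)\rangle|\lesssim\sqrt{t/(nk)}\,\|U-U'\|_F.\qquad\square$$

**Proof of Lemma 7, part 2:** We first show that, uniformly on $\mathcal C$,
$$|V(C)-v(C)|=o(\varepsilon)\big(\mathcal E(C)+L^4t\big).\tag{15}$$
Fix $\xi=2^jL^4t$ with $j\ge0$, and consider matrices with $\mathcal E(C)\le\xi$. By (6) applied to $Z$, $V(C)=\langle(\tilde w-1)^2\rangle+O(\varepsilon\zeta)$. For deterministic $B$, the mean of $(\tilde w_i-1)^2$ is $v(B)+(\operatorname{tr}B-1)^2$. At our $B$ this expression equals $v(C)+O(\varepsilon/k+\varepsilon^2)$. All these errors are $O(\varepsilon t)$, so it remains to compare the average with its mean.

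*Truncation.* Put $r_i=\sqrt{\tilde w_i}$. For fixed $B\in\mathcal B_\xi$ this is a $\sqrt{2/k}$-Lipschitz function of $\tilde y_i$, with $\mathbb Er_i^2=1+O(\varepsilon)$. Hence $\Pr(|r_i-1|>\tau_0)\le n^{-3}$ when $\tau_0$ is a large multiple of $\sqrt{L/k}$. Let
$$\tau=2\tau_0(2+2\tau_0)\lesssim L/\sqrt k,\qquad \phi(x)=\min(x^2,\tau^2).$$
Note that $|\tilde w_i-1|>\tau$ implies $|r_i-1|>2\tau_0$. Replacing $(\tilde w_i-1)^2$ by $\phi(\tilde w_i-1)$ thus changes its mean by at most $1/n$.

*The discarded part.* The function $f_B=\big(\sum_i(|r_i-1|-\tau_0)_+^2\big)^{1/2}$ has median zero and is $\sqrt{2/k}$-Lipschitz in $(\tilde y_i)_i$. Write $B=YY^\top$ and take a $1/n$-net of the factors $Y$ of matrices in $\bigcup_\xi\mathcal B_\xi$. It has $e^{O(dkL)}$ points, and passing to it changes $f_B$ by at most one. Concentration gives $\sup_Bf_B^2\lesssim dL$.

A row with $|\tilde w_i-1|>\tau$ and $\tilde w_i\le K_1L$ satisfies $(\tilde w_i-1)^2\lesssim L(|r_i-1|-\tau_0)_+^2$. Such rows contribute $O(\varepsilon^2L^2)=o(\varepsilon\xi)$ to the average. Rows with $\tilde w_i>K_1L$ contribute $o(\varepsilon\xi)$ by Lemma 12.

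*The truncated part.* Let $\Gamma=(\Delta+\xi I)^{-1/2}$. For $B\in\mathcal B_\xi$,
$$|\langle\sigma\tilde w\rangle|\le5\xi\,\|\langle\sigma\,\Gamma\tilde y\tilde y^\top\Gamma\rangle\|.$$
Each matrix $\sigma_i\Gamma\tilde y_i\tilde y_i^\top\Gamma$ has norm at most $d/\xi$. Its expected square is $\frac d{d+2}\big((\operatorname{tr}\Gamma^2)\Gamma^2+2\Gamma^4\big)$, of norm at most $9d/\xi$. Matrix Bernstein and contraction give
$$\mathbb E\sup_{B\in\mathcal B_\xi}|\langle\phi(\tilde w-1)\rangle-\mathbb E\phi(\tilde w_1-1)|\lesssim\tau\big(\varepsilon\sqrt{\xi L}+\varepsilon^2L+n^{-1/2}\big)\lesssim\varepsilon\xi\,2^{-j/2}L^{-1/2}.$$
Markov's inequality, summed over $j$, proves (15).

Now let $C'$ be diagonal, with the nonzero eigenvalues of $C^*$ in its first $k$ positions. Then $v(C')=v(C^*)$ and $\mathcal E(C')\le\eta$. Since $S_d$ is a multiple of the identity, (15) gives
$$H_d(C^*)-H_d(C')\le o(\varepsilon)\big(\mathcal E(C^*)+L^4t\big).$$
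By (5) and (8), it follows that
$$\sum_jg_jC^*_{jj}\le O(\varepsilon\eta)+o(\varepsilon)\big(\mathcal E(C^*)+L^4t\big).$$
By Lemma 4 the left side is at least $c\varepsilon\mathcal E(C^*)-O(\varepsilon\eta)$. Hence $\mathcal E(C^*)=o(L^4t)$. □

## Appendix B. Planting

**Proof of Lemma 10:** Fix $R\preceq\Pi_D$. With independent signs $\sigma_i$, define
$$z_i'=(I+b\sigma_iR)z_i,\qquad S_{Z'}=\langle z'z'^\top\rangle,\qquad U'=Z'S_{Z'}^{-1/2}.$$
We first show that $\Psi(U')\ge\Phi(R)-o(b^2)$, where $\Phi$ is evaluated at $U$. We then compare the laws of $Z'$ and $Z$.

*A candidate for the planted problem.* Let $C\in\mathcal K'$ attain $\Phi(R)$, chosen independently of the signs. Put $\theta=\operatorname{tr}(CR)$ and $B=S_Z^{-1/2}CS_Z^{-1/2}$. Splitting the rows by sign gives $\|\langle\sigma zz^\top\rangle\|\lesssim\varepsilon$, which is $o(b)$ by (12). Hence
$$S_{Z'}=S_Z+b^2R+o(b^2),\qquad J:=S_{Z'}^{1/2}S_Z^{-1/2}=I+\tfrac12b^2R+o(b^2).$$
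Let $C'$ be $JCJ^\top$ divided by its trace, which is $1+b^2\theta+o(b^2)$.

In passing from $C$ to $C'$, the eigenvalues change by a relative amount $O(b^2)=o(\delta_d)$. The square root of the sum defining $\mathcal K$ changes by $O(b^2)=o(\sqrt t)$. So $C'\in\mathcal K$.

We also have $J^\top S_D^{-1}J=S_D^{-1}+b^2R+o(b^2)$. By (7), its effect is cancelled by the trace normalization:
$$\log\operatorname{tr}\big((S_D^{-1}C')^2\big)=\log\operatorname{tr}\big((S_D^{-1}C)^2\big)+o(b^2).\tag{16}$$

*The gain.* Define
$$p_i=\frac{d\,z_i^\top RBz_i}{|u_i|^2},\qquad r_i=\frac{d\,z_i^\top RBRz_i}{|u_i|^2},\qquad a_i=\frac{z_i^\top RS_Z^{-1}z_i}{|u_i|^2}.$$
Since $\max_i|Rz_i|^2\lesssim kL=o(d)$, we have $r_i\lesssim L$ and $a_i^2\lesssim kL/d=o(1)$. Also $p_i^2\le w_ir_i$ by Cauchy–Schwarz.

From $S_{Z'}^{-1}=S_Z^{-1}-b^2R+o(b^2)$ we get, uniformly in $i$,
$$|u_i'|^2=|u_i|^2\big(1+2b\sigma_ia_i+o(b^2)\big).$$
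Moreover $u_i'^\top JCJ^\top u_i'=z_i'^\top Bz_i'$. The weights of $C'$ on $U'$ are therefore
$$w_i'=w_i+2b\sigma_i(p_i-a_iw_i)+b^2(r_i-\theta w_i)+o(b^2)(w_i+r_i).$$

Apply (4) for the auxiliary sample to the matrices $B$, $(RB+BR)/2$ and $RBR$. This shows that $w,p,r$ have bounded mean squares. With $T=\operatorname{tr}((RC)^2)\ge0$, it also gives
$$\langle p^2\rangle=\theta^2+\frac\theta k+T+o(1),\qquad \langle(w-1)r\rangle=2T+o(1),\qquad \langle(w-1)w\rangle=\frac2k+o(1).$$
Writing $V'=\langle(w'-1)^2\rangle$ and expanding,
$$V'-V=4b\langle\sigma(w-1)(p-aw)\rangle+b^2\big(4\theta^2+8T+o(1)\big).$$
We have $(p_i-a_iw_i)^2\lesssim Lw_i$, and $\langle(w-1)^2w\rangle\lesssim1$ on $\Omega$. Given $Z$, the first term thus has mean zero and variance $O(b^2L/n)=o(b^4)$.

Since $1+V\le3+o(1)$, we conclude that $\log(1+V')\ge\log(1+V)+b^2\theta^2-o(b^2)$. Together with (16) and (9), this gives
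$$\Psi(U')\ge\Phi(R)-o(b^2)\ge\mu-o(b^2).$$
So there is a sequence $\omega=o(b^2)$, not depending on $Z$ or the signs, with
$$\Pr\big(\Psi(U')\ge\mu-\omega\big)\ge\tfrac12.\tag{17}$$
By invariance under $O(D)$, this probability is the same for all $R$. It is therefore unchanged if $R$ is drawn uniformly at random.

*The second moment.* Let $\mathcal L$ be the density of $Z'$, with $R$ uniform, relative to the standard Gaussian law. Given $R$ and its sign, a row has covariance $I+\beta R$, where $\beta=2b\sigma+b^2$. A Gaussian integration gives
$$\mathbb E\mathcal L^2=\mathbb E_{R,R'}\Big[\mathbb E_{\beta,\beta'}\det(I-\beta\beta'RR')^{-1/2}\Big]^n,$$
where $R'$ and $\beta'$ are independent copies of $R$ and $\beta$.

Put $\chi=\operatorname{tr}(RR')\le k$. The eigenvalues of $RR'$ lie in $[0,1]$, so
$$\det(I-\beta\beta'RR')^{-1/2}=\exp\big(\tfrac12\beta\beta'\chi+O(b^4\chi)\big).$$
Because $\mathbb E\beta\beta'=b^4$ and $b^2k\to0$, the inner expectation is $1+O(b^4k\chi)$. Hence
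$$\mathbb E\mathcal L^2\le\mathbb E\exp(Kc_0^2D\chi),$$
with $K$ independent of $c_0\le1$.

Now $\sqrt\chi$ is a 1-Lipschitz function of a uniform $D\times k$ matrix with orthonormal columns, and $\mathbb E\chi=k^2/D$. It has median at most $k\sqrt{2/D}$ and tails $Ke^{-cDx^2}$ about the median. For small $c_0$ it follows that $\mathbb E\mathcal L^2\lesssim e^{k^2}$.

*Return to the original law.* By (17) and Cauchy–Schwarz,
$$\Pr\big(\Psi(U)\ge\mu-\omega\big)\gtrsim e^{-k^2}.$$
Since $n/d^2\ge L^5d/k^2\ge L^5k^2$ and $d\gg k^2$, Lemma 7 gives $\Pr(U\notin\Omega)=o(e^{-k^2})$. Inequality (9) then forces
$$\mu-\omega\le\operatorname{med}\Psi+O(k\lambda),$$
and $k\lambda=o(b^2)$ by (12). □
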